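\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{A Short Proof of Identifiability under Conditional Autoregressive Spatial Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial dependence can make a treatment effect identifiable even when a confounder is unmeasured. Tang, Li and Li proved this for a conditional autoregressive model on finitely many locations, under a condition on the proximity matrix. We give a half-page proof of their theorem, under a weaker condition and with no auxiliary lemmas. The main step is to multiply the conditional covariance of the outcome by the vector of degrees. We also show that the weaker condition is necessary for identifying all the parameters. It fails only when the locations form disjoint, fully connected groups with a common size and a common weight.
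\end{abstract}

\section{Introduction}

An unmeasured confounder usually prevents the identification of a treatment effect. With spatial data, assumptions on the dependence across locations can restore it \citep{schnell, guan}; see \citet{huang} for a recent review and for the limits of identification without parametric assumptions. For areal data, \citet{schnell} proposed a joint conditional autoregressive (CAR) model for the exposure and the confounder, and proved identifiability on a ring whose size tends to infinity. \citet[Theorem~1]{tang} extended this to finitely many locations with general weights. Their theorem is the subject of this paper. We do not treat the other models that they study.

The proof in \citet{tang}, which is the only earlier one we know, diagonalizes a normalized proximity matrix on each connected component and then uses three lemmas. The first separates the confounder from the noise. It has two parts: one argues through commuting matrices and paths in the graph, and the other eliminates parameters through ratios and divided differences. The second lemma recovers the treatment effect, and the third recovers the exposure parameters by a trace calculation.

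Our proof starts from the fact that every CAR precision matrix sends the constant vector to a multiple of the degree vector. If the noise variance is ambiguous, one matrix--vector product therefore shows that all degrees are equal, and a quadratic identity then leaves room for only two eigenvalues. Once the noise variance is known, the other parameters can be read from matrix entries. The argument needs no normalization, no decomposition into components and no formula for the marginal distribution of the exposure. It also covers more proximity matrices, and the condition it gives is sharp.

We describe the model in \S\ref{sec:model} and state the results in \S\ref{sec:results}. All proofs are in the supplementary material, with that of the main theorem in \S\ref{sec:mainproof}.

\section{Conditional Autoregressive Model with Unmeasured Confounder}\label{sec:model}

The \emph{proximity matrix} $W$ of $n$ locations is a known symmetric $n\times n$ matrix with nonnegative entries and zero diagonal. Write $1_n$ for the vector of ones, $d=(d_1,\ldots,d_n)^\T=W1_n$ for the vector of \emph{degrees}, and $D=\diag(d)$. As in \citet{tang}, every $d_i$ is positive, so $W$ has a nonzero off-diagonal entry. Connected components refer to the graph that joins $i$ and $j$ when $W_{ij}>0$.

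The outcome $Y$, the exposure $Z$ and the unmeasured confounder $U$ take values in $\mathbb{R}^n$ and satisfy
\begin{equation}\label{eq:model}
Y=Z\beta+U+\epsilon,\qquad
\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n),\qquad
\begin{pmatrix}U\\ Z\end{pmatrix}\sim\mathcal N(0,\Sigma),
\end{equation}
with $\epsilon$ independent of $(U,Z)$. The CAR model of \citet{schnell} specifies
\begin{equation}\label{eq:car}
\Sigma^{-1}=\begin{pmatrix}G&-cD\\-cD&H\end{pmatrix},\qquad
G=\tau_U(D-\varphi_UW),\quad H=\tau_Z(D-\varphi_ZW),\quad c=\rho\sqrt{\tau_U\tau_Z}.
\end{equation}
We call $\theta=(\beta,\sigma_\epsilon^2,\tau_U,\tau_Z,\varphi_U,\varphi_Z,\rho)$ \emph{admissible} if $\beta\in\mathbb R$, $\sigma_\epsilon^2,\tau_U,\tau_Z>0$, $\varphi_U,\varphi_Z,\rho\in(-1,1)$, and the block matrix in \eqref{eq:car} is positive definite. Allowing $\sigma_\epsilon^2=0$ would change nothing below.

A parameter is \emph{identifiable} if it takes its true value at every admissible $\tilde\theta$ that gives the same distribution of $(Y,Z)$ as the true $\theta$. Conditions such as $\varphi_U\ne0$ are imposed on $\theta$ only, and never on the competitor $\tilde\theta$.

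\section{Identifiability of the Model Parameters}\label{sec:results}

\subsection{Sufficient Conditions}

\begin{theorem}\label{thm:main}
Let the data follow \eqref{eq:model} and \eqref{eq:car} with $\varphi_U\neq0$. If the degrees $d_1,\ldots,d_n$ are not all equal, or if $W$ has at least three distinct eigenvalues, then $\beta$, $\sigma_\epsilon^2$, $\tau_U$, $\tau_Z$, $\varphi_U$, $\varphi_Z$ and $\rho$ are all identifiable.
\end{theorem}

Theorem~1 of \citet{tang} has the same conclusion. Besides $\varphi_U\ne0$, it assumes that some single connected component has unequal degrees, or has a proximity matrix with at least three distinct eigenvalues. The degrees and eigenvalues of a component are also degrees and eigenvalues of $W$, so Theorem~\ref{thm:main} contains their theorem. It is strictly more general. For example, an edge together with a disjoint triangle, all with unit weights, meets our condition, although each component has constant degree and only two eigenvalues.

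Our proof keeps three ideas from theirs: it examines $\var(Y\mid Z)$ before $E(Y\mid Z)$, it counts the roots of a quadratic, and it separates $D$ from $W$ by looking at off-diagonal entries. The savings come from the use of the degree vector, from obtaining the quadratic with no elimination, and from recovering all of $\Sigma$ at once.

The excluded matrices are easy to describe. We say that $W$ has a \emph{balanced group structure} if the locations split into groups of a common size $m\geq2$, with $W_{ij}$ equal to a common value $w>0$ for distinct $i,j$ in the same group, and $W_{ij}=0$ otherwise.

\begin{corollary}\label{cor:groups}
The condition on $W$ in Theorem~\ref{thm:main} fails if and only if $W$ has a balanced group structure. For every other $W$, all the parameters are therefore identifiable when $\varphi_U\ne0$.
\end{corollary}

In particular, the condition holds if two distinct locations in the same component are not neighbors. For binary $W$, this gives Corollary~1 of \citet{tang}. There is a parallel in linear models of peer effects, where identification can come from unequal group sizes \citep{lee} or from indirect neighbors \citep{bramoulle}.

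\subsection{Necessary Conditions}

The next result settles every case left out by Theorem~\ref{thm:main}. It is not used in the proof of that theorem.

\begin{proposition}\label{prop:sharp}
Let the data follow \eqref{eq:model} and \eqref{eq:car}.
\begin{enumerate}
\item[(i)] If $\varphi_U=0$, then $\beta$ is not identifiable.
\item[(ii)] If $\varphi_U\neq0$ and $W$ has a balanced group structure, then $\sigma_\epsilon^2$ is not identifiable, and $\beta$ is identifiable if and only if $\rho=0$.
\end{enumerate}
\end{proposition}

Part (i) is due to \citet{tang}, who also proved that $\beta$ is not identifiable for a single fully connected group with unit weights when $\rho\ne0$. Part (ii) allows any number of groups, and so includes data collected in equally weighted disjoint pairs. Altogether, the full parameter vector is identifiable exactly when $\varphi_U\ne0$ and $W$ does not have a balanced group structure.

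\appendix
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

In \S\ref{sec:law} we compute the distribution of the observed data. In \S\ref{sec:proofs} we prove the three results in the order stated and then give explicit identification formulas. A tilde marks a quantity computed from $\tilde\theta$.

\section{Technical details for \S\ref{sec:model}}\label{sec:law}

The matrix $G$ is positive definite, being a diagonal block of $\Sigma^{-1}$. Completing the square in the density of $(U,Z)$ gives
\[
u^\T Gu-2c\,u^\T Dz+z^\T Hz
=(u-cG^{-1}Dz)^\T G(u-cG^{-1}Dz)+z^\T(H-c^2DG^{-1}D)z.
\]
Hence $Y\mid Z\sim\mathcal N(MZ,V)$ and $Z\sim\mathcal N(0,P^{-1})$, where
\begin{equation}\label{eq:law}
V=G^{-1}+\sigma_\epsilon^2I_n,\qquad
M=\beta I_n+cG^{-1}D,\qquad
P=H-c^2DG^{-1}D.
\end{equation}
This standard factorization appears in both \citet{schnell} and \citet{tang}. Since $Z$ is nondegenerate, two admissible parameter vectors give the same distribution of $(Y,Z)$ if and only if they give the same $(V,M,P)$.

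\section{Technical details for \S\ref{sec:results}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Let $\tilde\theta$ be admissible and give the same distribution of $(Y,Z)$ as $\theta$.

First, we show that $\delta=\tilde\sigma_\epsilon^2-\sigma_\epsilon^2$ is zero. The equality $V=\tilde V$ reads
\begin{equation}\label{eq:key}
G^{-1}-\tilde G^{-1}=\delta I_n.
\end{equation}
Suppose that $\delta\neq0$. Since $G1_n=\tau_U(1-\varphi_U)d$, the vector $G^{-1}d$ is a multiple of $1_n$, and likewise so is $\tilde G^{-1}d$. Applying \eqref{eq:key} to $d$ shows that $d$ is a multiple of $1_n$, so all degrees are equal and $D=d_1I_n$. An eigenvector of $W$ with eigenvalue $\lambda$ is then an eigenvector of $G$ and $\tilde G$, with eigenvalues $g(\lambda)=\tau_U(d_1-\varphi_U\lambda)$ and $\tilde g(\lambda)=\tilde\tau_U(d_1-\tilde\varphi_U\lambda)$. Applying \eqref{eq:key} to it gives $1/g(\lambda)-1/\tilde g(\lambda)=\delta$, and hence
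\[
\{1-\delta g(\lambda)\}\{1+\delta\tilde g(\lambda)\}=1.
\]
This is a polynomial equation in $\lambda$ of degree at most two. It is not an identity, because the first factor has slope $\delta\tau_U\varphi_U\neq0$ and so vanishes somewhere. Thus $W$ has equal degrees and at most two distinct eigenvalues, contrary to assumption. Therefore $\delta=0$, and $\tilde G=G$ by \eqref{eq:key}.

Second, multiplying $M=\tilde M$ on the left by $G$ gives
\[
\beta G+cD=\tilde\beta G+\tilde cD.
\]
The matrix $D$ is diagonal, whereas $G$ has a nonzero off-diagonal entry because $\varphi_U\ne0$. Hence $\tilde\beta=\beta$.

Third, the covariance matrix of $(Y-Z\beta,Z)=(U+\epsilon,Z)$ is $\Sigma+\diag(\sigma_\epsilon^2I_n,0)$. The two parameter vectors share $\beta$, $\sigma_\epsilon^2$ and the distribution of $(Y,Z)$, so they share $\Sigma$. In \eqref{eq:car}, the diagonals of $G$ and $H$ now determine $\tau_U$ and $\tau_Z$, their off-diagonal entries determine $\varphi_U$ and $\varphi_Z$, and the block $-cD$ determines $\rho$. Thus $\tilde\theta=\theta$.
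\end{proof}

\subsection{Proof of Corollary \ref{cor:groups}}

For unweighted graphs, the description of adjacency matrices with two eigenvalues is classical; see \citet{brouwer}. We include an argument that allows weights.

\begin{proof}
Under a balanced group structure, every degree is $(m-1)w$, and the only eigenvalues of $W$ are $(m-1)w$ and $-w$.

Conversely, suppose that $D=d_1I_n$ and that $W$ has at most two distinct eigenvalues. One of them is $d_1>0$, with eigenvector $1_n$. Since $W$ has trace zero, there is another, $-w<0$. As $W$ is symmetric, $(D-W)(W+wI_n)=0$. Each column $x$ of $W+wI_n$ therefore satisfies
\[
0=x^\T(D-W)x=\tfrac12\sum_{i,k}W_{ik}(x_i-x_k)^2,
\]
and so is constant on each connected component. The $j$th entry of the $j$th column is $w$, so $W_{ij}=w$ for every other $i$ in the component of $j$. Every component then has size $1+d_1/w$, and $W$ has a balanced group structure. The last assertion follows from Theorem~\ref{thm:main}.
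\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Any triple $(\tilde G,\tilde H,\tilde c)$ that is close enough to $(G,H,c)$, with $\tilde G$ and $\tilde H$ in the span of $D$ and $W$, comes from admissible values of $(\tau_U,\tau_Z,\varphi_U,\varphi_Z,\rho)$. Indeed, these values depend continuously on the triple, and the constraints on them are open. Below, $t>0$ is sufficiently small.

We first prove (i). Here $G=\tau_UD$, so $M=(\beta+c/\tau_U)I_n$ and $P=H-c^2D/\tau_U$. Keep $G$ and $\sigma_\epsilon^2$, and set
\[
\tilde c=c+t,\qquad \tilde\beta=\beta-t/\tau_U,\qquad \tilde H=H+(\tilde c^2-c^2)D/\tau_U.
\]
Then $(V,M,P)$ is unchanged, while $\tilde\beta\ne\beta$.

We next prove (ii). Here $D=d_1I_n$ and $W$ has exactly two eigenspaces. Keep $c$, and set
\[
\tilde\sigma_\epsilon^2=\sigma_\epsilon^2+t,\qquad
\tilde G=(G^{-1}-tI_n)^{-1},\qquad
\tilde\beta=\beta+cd_1t,\qquad
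\tilde H=H-c^2d_1^2tI_n.
\]
Both $\tilde G$ and $\tilde H$ act as scalars on each of the two eigenspaces. They therefore lie in the span of $I_n$ and $W$, which is the span of $D$ and $W$. Substitution in \eqref{eq:law} shows that $(V,M,P)$ is unchanged. Thus $\sigma_\epsilon^2$ is not identifiable, and neither is $\beta$ when $\rho\neq0$.

Finally, let $\rho=0$, so that $M=\beta I_n$. Any admissible $\tilde\theta$ with the same observed data distribution satisfies $(\beta-\tilde\beta)\tilde G=\tilde cD$. If $\tilde\beta\neq\beta$, then $\tilde G$ is diagonal. So is $V=\tilde V$, and hence so is $G$, which contradicts $\varphi_U\neq0$. Thus $\beta$ is identifiable.
\end{proof}

\subsection{A remark on explicit identification formulas}

When the degrees are not all equal, the proof of Theorem~\ref{thm:main} gives the treatment effect in closed form. It shows that $Vd=\{\tau_U(1-\varphi_U)\}^{-1}1_n+\sigma_\epsilon^2d$. Suppose that $\varphi_U\ne0$, and choose $i,j$ with $d_i\neq d_j$ and $k,l$ with $W_{kl}>0$. Then
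\[
\sigma_\epsilon^2=\frac{(Vd)_i-(Vd)_j}{d_i-d_j},\qquad
G=(V-\sigma_\epsilon^2I_n)^{-1},\qquad
\beta=\frac{(GM)_{kl}}{G_{kl}}.
\]

\end{document}
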